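# Sensitivity to One Energy Packet in a Sender–Receiver Sensor Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the energy packet networks of Fourneau and Quessette, where a transmission costs energy at both ends. Two copies of a stationary network see the same harvests, arrivals and transmission attempts, but one starts with an extra energy packet. If reception is free, they never differ in more than two cells. We prove that the cost of reception can make the difference multiply, and we find the threshold. Take $n$ cells with uniform bounds on the rates and loads, and complete routing with probabilities of order $1/n$. Let $R$ be the spectral radius of a matrix built from the routing and from one multiplier per cell. If $R\le1-\varepsilon$, the copies merge in time $O(\log n)$ with high probability. If $R\ge1+\varepsilon$, then with probability bounded away from zero the extra packet changes a positive fraction of the cells for a time exponential in $n$. When all arrivals and departures cost energy, we compute the multiplier explicitly. For identical cells of this kind, $R>1$ is possible exactly when the forwarding probability exceeds $2/5$. For identical cells with $R>1$, independent stationary copies also stay apart for an exponential time on sufficiently good expanders of bounded degree.

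## 1 Introduction

Energy Packet Networks describe devices powered by an intermittent source [2, 3]. A battery is a queue of Energy Packets (EPs), the work is a queue of Data Packets (DPs), and moving a DP consumes an EP. Fourneau and Quessette [1] recently added the energy spent by the receiver. A transmission then involves four queues, and the DP is lost if the receiving battery is empty. They prove that the invariant distribution still has a product form, and they give an algorithm for its parameters.

Here we ask a question about trajectories, which to our knowledge has not been asked for these networks. *If all the events are replayed with one more EP in one battery, how much changes?* The same question arises when two designs are compared with common random numbers, or when the state of a network is rebuilt from a record of its events.

In the model of [1], one unmatched DP leaves two traces at the receiver: one DP more and one EP less. The missing EP later cancels a reception or delays a transmission, and this produces new unmatched DPs. We show that this feedback has a sharp threshold. Above it, the record of all the events over an exponentially long period does not determine the state. Yet the *distribution* forgets the extra EP in bounded time, as long as every cell receives fresh data.

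The difficulty is that the two copies are not ordered, and their joint law is unknown. We weight each cell by the number of unmatched transmissions it is expected to cause. The drift of the total weight can then be controlled by applying the product form to each copy separately.

Coalescence under common events is the basis of perfect simulation [4]. The bounds known for Jackson networks [5, 6] rely on monotonicity, and envelopes [7] handle non-monotone events. In physics the growth of a small difference is called damage spreading, and a branching criterion for it goes back to Derrida and Pomeau [8]. Chatterjee and Durrett [9] prove exponential persistence for an approximation of their model. Slow coalescence in chains that relax quickly is described for spin glasses in [10], and thresholds are estimated numerically in [11]. None of these works treats the present model. Our use of the triangle inequality is inspired by path coupling [12], and the two-copy argument of Corollary 2 is the one used for endogeny in [13].

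The paper is organized as follows. Section 2 presents the model and the coupling. Section 3 studies one cell and computes its multiplier. Section 4 establishes the threshold, and Section 5 applies it to identical cells. The two longest proofs are in the appendices.

## 2 The model

There are $n\ge2$ cells. The state of a cell is $s=(x,y)$, with $x$ DPs and $y$ EPs. Cell $i$ has independent Poisson clocks, which act as follows.

| Clock | Rate | New state |
|---|---|---|
| harvest | $\alpha_i$ | $(x,y+1)$ |
| leak | $\beta_i$ | $(x,(y-1)^+)$ |
| offer of a DP | $\lambda_i$ | $As=(x+1,y-1)$ if $y\ge1$, and $As=s$ otherwise |
| free arrival | $\psi_i$ | $(x+1,y)$ |
| free departure | $\phi_i$ | $((x-1)^+,y)$ |
| send | $\mu_i$ | $((x-1)^+,y-1)$ if $y\ge1$, and $s$ otherwise |

A send *emits* a DP when $\chi(s)=\mathbf 1\{x\ge1,\,y\ge1\}$ equals $1$. Each ring of the send clock independently carries destination $j$ with probability $P_{ij}$, or the exit with probability $1-\sum_jP_{ij}$. Here $P_{ii}=0$. A DP emitted towards $j$ is offered to that cell, so the map $A$ is applied to it. We put
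$$k=1/\max_{i,j}P_{ij}.$$

### 2.1 Invariant distribution and coupling

The flow equations of [1] are
$$\theta_i=\sum_j\mu_j\rho_j\omega_jP_{ji},\qquad \omega_i=\frac{\alpha_i}{a_i+\mu_i+\beta_i},\qquad \rho_i=\frac{\psi_i+\omega_ia_i}{\phi_i+\omega_i\mu_i},\tag{1}$$
where $a_i=\lambda_i+\theta_i$. We assume that they have a solution with all $\rho_i,\omega_i\in(0,1)$. By [1, Theorem 1], the law
$$\Pi=\bigotimes_i\pi_i,\qquad \pi_i(x,y)=(1-\rho_i)(1-\omega_i)\rho_i^x\omega_i^y,$$
is invariant.

**Definition 1.** The network is *regular* with constant $b$ if:

- all the rates in the table and all the column sums of $P$ are at most $b$;
- $\mu_i\ge1/b$ and $a_i\ge1/b$ for all $i$;
- all $\rho_i$ and $\omega_i$ lie in $[1/b,\,1-1/b]$.

All networks below are regular. Note that $\alpha_i\ge\omega_i\mu_i\ge b^{-2}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $b$ and may change from line to line.

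**Definition 2.** Two *copies* $Z(t),Z'(t)$ use the same clocks and destinations, which are independent of the initial states. We denote by $D(t)$ the number of cells where they differ, and by $T$ the first time at which $D(t)=0$.

### 2.2 Some properties

The first property shows that any spreading is due to the receiver.

**Property 1.** Change the model so that a DP coming from another cell is accepted without using energy. If the copies initially differ by one EP, then $D(t)\le2$ for all $t$.

*Proof.* Each battery now depends only on the clocks of its own cell. The copies differ by the extra EP alone until it is spent. That event leaves equal batteries, and DP vectors at $\ell^1$ distance at most $2$. Each later event applies the same map to both DP vectors: it does nothing, adds a DP, or removes or moves a DP if one is present. None of these maps increases the $\ell^1$ distance. ∎

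We now return to the model of [1].

**Property 2.** Suppose that $\lambda_i+\psi_i\ge1/b$ for all $i$. If the initial law is at most $K\Pi$, then the law at time $t$ is within $\sqrt K e^{-ct}$ of $\Pi$ in total variation.

*Proof.* A geometric law of ratio $\rho$ satisfies $\operatorname{Var}f\le(1-\sqrt\rho)^{-2}\,\mathbb E(\nabla f)^2$, where $\nabla$ is the forward difference. This is the spectral gap of the M/M/1 queue. By tensorization,
$$\operatorname{Var}_\Pi f\le C\sum_i\Pi\big[(\nabla_{x_i}f)^2+(\nabla_{y_i}f)^2\big].$$
The Dirichlet form $\mathcal E(f)$ is half the sum, over the clocks, of the rate times the mean squared jump of $f$. The harvest, free arrival and offer clocks of cell $i$ contribute
$$\tfrac12\,\Pi\big[\alpha_i(\nabla_{y_i}f)^2+\psi_i(\nabla_{x_i}f)^2+\lambda_i\omega_i(\nabla_{x_i}f-\nabla_{y_i}f)^2\big].$$
Hence $\operatorname{Var}_\Pi f\le C\,\mathcal E(f)$. The adjoint chain has the same Dirichlet form. So the variance of the density, initially at most $K$, decays exponentially. The Cauchy–Schwarz inequality concludes. ∎

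Adding one EP to a stationary state gives a law at most $b\Pi$, so Property 2 applies to our perturbation.

**Property 3.** If the initial law is at most $K\Pi$, a set $\mathcal B$ is visited during $[0,t]$ with probability at most $K(1+6bnt)\,\Pi(\mathcal B)$.

*Proof.* The clocks have total rate at most $6bn$. The chain observed at their rings preserves $\Pi$ and is independent of the ring times. Apply a union bound. ∎

## 3 The multiplier of a cell

The *isolated cell* $i$ has the six clocks of the table, with offer rate $a_i$ instead of $\lambda_i$. Its emissions leave the system. By (1) and the product form for one cell, it preserves $\pi_i$.

Consider two copies of it, and let $\tau$ be the time at which they merge. A *mismatch* is a send at which exactly one copy emits. In the pair of states $(s,s')$, mismatches occur at rate
$$e_i(s,s')=\mu_i\,|\chi(s)-\chi(s')|.$$

**Definition 3.** The *multiplier* $m_i$ is the expected total number of mismatches when the copies start from $s$ and $As$, with $s$ of law $\pi_i$.

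**Lemma 1.**

1. If both initial laws are at most $K\pi_i$, then $\mathbb P(\tau>t)\le CKe^{-ct}$.
2. For every integer $M$ there is $c_M>0$, depending only on $b$ and $M$, with the following property. From two distinct states that both satisfy $x+y\le M$, a mismatch occurs during $[0,1]$ with probability at least $c_M$.
3. If $s$ has law $\pi_i$, the law of $As$ is at most $C\pi_i$. Moreover $c\le m_i\le C$.

*Proof.* (1) Since $a_i\ge1/b$, the proof of Property 2 gives $\operatorname{Var}f\le C\mathcal E(f)$ for the isolated cell. If $f$ vanishes on a set $E$, then $\operatorname{Var}f\ge\pi_i(E)\,\pi_i(f^2)$. So the semigroup killed on $E$ has $L^2$ norm at most $e^{-c\pi_i(E)t}$. In particular, a stationary cell avoids $\{y=0\}$, or avoids $\{x=0\}$, during an interval of length $t$ with probability at most $e^{-ct}$.

The two batteries remain ordered, so they agree once the larger one is empty. From then on the DP queues remain ordered, and they agree once the larger one is empty. Thus $\tau\le2t$ if each copy visits $\{y=0\}$ during $[0,t]$ and $\{x=0\}$ during $[t,2t]$. This fails with probability at most $4Ke^{-ct}$.

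(2) If $x=x'$, begin with $M$ offers. In either case the DP levels are now distinct and at most $M$. Continue with $M$ harvests and then $M$ sends. The copies emit different numbers of DPs, so there is a mismatch. The rings in $[0,1]$ form exactly this sequence with probability bounded below.

(3) The density of $As$ is at most $1+\omega_i/\rho_i$. Hence $m_i\le b\,\mathbb E\tau\le C$ by (1). For the lower bound, apply (2) to $s=(0,1)$. ∎

The multiplier is explicit when every arrival and departure costs energy. We drop the index $i$.

**Theorem 1.** Suppose that $\phi=\psi=0$, and put $u=a/(a+\mu+\beta)$ and $v=\mu/(a+\mu+\beta)$. Then $u<1/2$ and
$$m=\omega\,\big(1+u(3-2q)\big),\tag{2}$$
where $q\in(0,1)$ is given by
$$q=\frac{2(1-\rho)}{\pi}\int_0^\pi F\big(1-u-v+2\sqrt{uv}\cos t\big)\,\frac{\sin^2t\;dt}{(1+\rho-2\sqrt\rho\cos t)^2},$$
$$F(z)=\frac{4(1-\omega)}{(1+\omega+\xi)(1-\omega+\xi)},\qquad \xi=\sqrt{(1+\omega)^2-4\omega z}.$$
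For fixed $u$ and $v$, we have $q\to0$ as $\omega\to1$.

The proof is in Appendix A. It also shows that the *net* number of extra emissions has mean $\omega(1-u)<1$. An extra DP is therefore always damped as far as mean flows are concerned, while $m$ can be close to $5/2$.

## 4 The threshold

A mismatch at cell $i$ is routed to cell $j$ with probability $P_{ij}$. If $j$ is in a typical state, it causes $m_j$ further mismatches there on average. This suggests the following definition.

**Definition 4.** Let $G_{ij}=P_{ij}m_j$, and let $R$ be the spectral radius of $G$. The network is *subcritical* if $Gw\le(1-1/b)w$ for some $w\in[1,b]^n$. It is *supercritical* if $Gw\ge(1+1/b)w$ for some $w\in[1,b]^n$.

### 4.1 Statements

**Theorem 2.** Consider a subcritical network with $k\ge n^\kappa$, where $\kappa>0$. Suppose that both initial laws are at most $K\Pi$, and that the initial states agree outside a fixed set of $\ell$ cells. Then
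$$\mathbb P(T>t)\le CK\big(\ell e^{-ct}+1/n\big),$$
where the constants depend on $b$ and $\kappa$.

**Theorem 3.** There are $c,C$ such that the following holds in every supercritical network with $k\ge C\log n$. Let $Z(0)$ have law $\Pi$, and obtain $Z'(0)$ by adding one EP to any given cell. With probability at least $c$,
$$D(t)\ge ck\qquad\text{for all }t\in[C\log k,\;e^{ck}].$$

We say that a network has *identical cells* if the rates and the solution of (1) do not depend on $i$, and $P=pQ$ with $0<p<1$ and $Q$ doubly stochastic. Then $\theta=p\mu\rho\omega$ and $R=pm$. For fixed rates and $p$ with $R\ne1$, Definition 4 applies with $w\equiv1$ and with $b$ independent of $n$ and $Q$.

**Theorem 4.** Let $Z(0)$ and $Z'(0)$ be independent with law $\Pi$.

1. In a network as in Theorem 3, with probability at least $1-Ce^{-ck}$, we have $D(t)\ge ck$ for all $t\le e^{ck}$.
2. Consider identical cells with $R>1$. There is $\sigma>0$, depending only on the rates and $p$, such that the same conclusion holds with $n$ in place of $k$ whenever $\|Q-n^{-1}\mathbf 1\mathbf 1^{\top}\|_2\le\sigma$.

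Part 2 covers the non-bipartite Ramanujan graphs [14] of any sufficiently large fixed degree. For complete networks, the spectral radius alone decides the outcome.

**Corollary 1.** Suppose that $1/(bn)\le P_{ij}\le b/n$ for all $i\ne j$. Fix $\varepsilon>0$ and let $n$ be large. The constants below depend on $b$ and $\varepsilon$.

- If $R\le1-\varepsilon$, then $T\le C\log n$ with probability at least $1-C/n$. This holds for one extra EP and for any two stationary initial states.
- If $R\ge1+\varepsilon$, then with probability at least $c$ one extra EP gives $D(t)\ge cn$ throughout $[C\log n,\,e^{cn}]$.

*Proof.* By Lemma 1, the off-diagonal entries of $G$ lie in $[c/n,C/n]$. Thus $c\le R\le C$. Let $w$ be the Perron vector, with sum $S$. From $Rw=Gw$ we get $w_i\le CS/n$, and then $w_i\ge c(S-w_i)/n\ge cS/(2n)$. So the entries of $w$ have bounded ratios, and Definition 4 applies after enlarging $b$. Since $k$ is of order $n$, Theorems 2 and 3 conclude. ∎

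**Corollary 2.** Let $Z$ be stationary, under the assumptions of Theorem 4(1). Let $t\le e^{ck}$, and let $\hat Z$ be any function of the clocks and destinations in $[0,t]$. With probability at least $1-Ce^{-ck}$, the estimate $\hat Z$ differs from $Z(t)$ in at least $ck$ cells. Under the assumptions of Theorem 4(2), the same holds with $n$ in place of $k$.

*Proof.* Take $Z'(0)$ independent of $Z(0)$, and let $c_0$ be the constant $c$ of Theorem 4. Let $E$ be the event that $\hat Z$ and $Z(t)$ differ in fewer than $c_0k/2$ cells, and define $E'$ likewise for $Z'$. Given the clocks and destinations, $E$ and $E'$ are independent and equally likely. By Jensen's inequality,
$$\mathbb P(E)^2\le\mathbb P(E\cap E')\le\mathbb P(D(t)<c_0k)\le Ce^{-c_0k}.\qquad∎$$

### 4.2 A drift identity

All the proofs use a function $H=\sum_jh_j(s_j,s_j')$ of the two network states. Each $h_j$ is symmetric, nonnegative and zero on the diagonal. We abbreviate $h_j=h_j(s_j,s_j')$ and $e_j=e_j(s_j,s_j')$, and put
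$$g_j(s)=h_j(s,As),\qquad \Delta_j=h_j(As_j,As_j')-h_j,\qquad d_j=\mathbf 1\{s_j\ne s_j'\}.$$

Let $r_j^{11}$, $r_j^{10}$ and $r_j^{01}$ be the rates at which the other cells offer a DP to $j$ in both copies, in $Z$ only, and in $Z'$ only. For a network state $z$, let $\theta_j(z)=\sum_i\mu_i\chi(s_i)P_{ij}$. Its mean under $\Pi$ is $\theta_j$. We have
$$r_j^{11}+r_j^{10}=\theta_j(Z),\qquad r_j^{11}+r_j^{01}=\theta_j(Z'),\qquad r_j:=r_j^{10}+r_j^{01}=\sum_iP_{ij}e_i.$$

Let $\mathcal L$ be the generator of the two copies of the network, and $\mathcal L_j$ that of two copies of the isolated cell $j$. The sender and the receiver of a DP are distinct, so their contributions to a jump of $H$ add up. Therefore
$$\begin{aligned}\mathcal LH=\sum_j\Big[&\mathcal L_jh_j+(r_j^{11}-\theta_j)\Delta_j\\&+r_j^{10}\big(h_j(As_j,s_j')-h_j\big)+r_j^{01}\big(h_j(s_j,As_j')-h_j\big)\Big].\end{aligned}\tag{3}$$

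We write $\Lambda_j\le C$ for the total clock rate of the isolated cell. We write $\sum_\Phi r_\Phi\,h_j\circ\Phi$ for the sum over its six maps $\Phi$, each applied to both copies and weighted by its rate.

### 4.3 Proof of Theorem 2

For a small $\gamma>0$, define from the isolated cell
$$h_j(s,s')=w_j\,\mathbb E_{s,s'}\int_0^\tau e^{\gamma t}\big(e_j(t)+\gamma\big)\,dt,$$
where $e_j(t)$ is the mismatch rate at time $t$. We have $h_j\le C\,\mathbb E_{s,s'}[\tau e^{\gamma\tau}]$, which is finite by Lemma 1. Running three copies on the same clocks shows that $h_j$ satisfies the triangle inequality.

Conditioning on the first ring gives
$$(\Lambda_j-\gamma)h_j=w_j(e_j+\gamma d_j)+\sum_\Phi r_\Phi\,h_j\circ\Phi .$$
Since $a_j\ge1/b$, this implies
$$\mathcal L_jh_j\le-\gamma h_j-w_je_j,\qquad |\Delta_j|\le Ch_j,\qquad h_j\ge\gamma d_j/\Lambda_j.\tag{4}$$

Put $\nu=\lceil4/\kappa\rceil$. By Lemma 1 and Jensen's inequality, for $\gamma$ small enough,
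$$\pi_j(g_j^{2\nu})\le C,\qquad \pi_j(g_j)\le w_jm_j+C\gamma .$$
By subcriticality, we can therefore fix $\gamma$ so that $\sum_jP_{ij}\pi_j(g_j)\le w_i-1/(2b)$ for all $i$.

The triangle inequality gives
$$h_j(As_j,s_j')\le g_j(s_j)+h_j,\qquad h_j(s_j,As_j')\le g_j(s_j)+h_j+\Delta_j .$$
Substituting these bounds and (4) in (3), we obtain
$$\mathcal LH\le-\gamma H+C\sum_j|\theta_j(Z')-\theta_j|\,h_j-\sum_ie_i\Big(w_i-\sum_jP_{ij}g_j(s_j)\Big).$$
Call a state $z$ *good* if, for all $i$,
$$|\theta_i(z)-\theta_i|\le\gamma/(2C)\qquad\text{and}\qquad\sum_jP_{ij}g_j(s_j)\le w_i,$$
with the constant $C$ of the previous display. When both copies are good, $\mathcal LH\le-\gamma H/2$.

Under $\Pi$, each of these $2n$ conditions concerns a weighted sum of independent variables with bounded moments of order $2\nu$. The squares of the weights sum to at most $C/k$. By the Marcinkiewicz–Zygmund and Markov inequalities, each condition fails with probability at most $Ck^{-\nu}\le Cn^{-4}$.

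Let $\zeta$ be the first time at which a copy is not good, and let $t_0=(4/\gamma)\log n$. Property 3 gives $\mathbb P(\zeta\le t_0)\le CK/n$. The process $e^{\gamma t/2}H$, stopped at $\zeta$, is a nonnegative supermartingale. Its initial mean is at most $CK\ell$ by Lemma 1, and $H\ge c$ before $T$ by (4). Hence, for $t\le t_0$,
$$\mathbb P(T>t)\le CK\ell e^{-\gamma t/2}+CK/n .$$
At $t=t_0$ the right-hand side is at most $CK/n$, which also covers $t>t_0$. ∎

Theorems 3 and 4 are proved in Appendix B.

## 5 Examples

Consider identical cells with $\phi=\psi=0$. Any $p,\rho,\omega\in(0,1)$, $\mu>0$ and $\beta\ge0$ can be realized, by taking
$$\lambda=\rho\mu(1-p\omega),\qquad \alpha=\omega(\rho\mu+\mu+\beta).$$
Then $u=\rho/(1+\rho+\beta/\mu)$.

**Corollary 3.** For these networks $R<5p/2$, and $5p/2$ is the supremum of $R$ over the rates. Thus some rates give $R>1$ if and only if $p>2/5$.

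*Proof.* The inequality follows from (2) and $u<1/2$. For the supremum, take $\beta=0$, let $\omega\to1$, and then let $\rho\to1$. ∎

Spreading does not require a heavy data load. Indeed $R>p\omega(1+u)$, so for any fixed $\rho$ and $\beta/\mu$ we have $R>1$ once $p$ and $\omega$ are close enough to $1$.

As a numerical example, take $\mu=1$, $\beta=0$, $p=0.9$ and $\rho=1/2$, on a complete network with uniform routing. Then $u=1/3$, and (2) gives
$$1.2\,\omega<R<1.8\,\omega .$$

- For $\alpha=0.75$ and $\lambda=0.275$, we have $\omega=0.5$ and $R<0.9$. The copies merge in time $O(\log n)$ with high probability.
- For $\alpha=1.35$ and $\lambda=0.095$, we have $\omega=0.9$ and $R>1.08$. With probability bounded away from zero, one EP changes a positive fraction of the cells for an exponential time.

The DP queues have the same stationary law in both cases, and Property 2 applies to both. It is the better charged network that is sensitive.

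It is noted in [1] that setting $\omega=1$ gives a Jackson network. There, differences do not multiply, by the argument of Property 1. In our example, however, $R\to1.8$ as $\omega\to1$. The batteries are then rarely empty, but a missing EP is remembered until they are.

## 6 Conclusion

Charging the receiver preserves the product form, but it changes how a network responds to a perturbation. For complete regular networks, one spectral radius separates logarithmic coalescence from exponential persistence. Mean flows do not reveal this transition, because extra and missing DPs cancel in them.

Our results concern copies driven by the same clocks and destinations, and we make no claim about other couplings. We have not treated the case $R=1$. On graphs of bounded degree, we have proved persistence only for identical cells on expanders, from independent initial states. The exact threshold on such graphs, and on planar sensor layouts, remains open.

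## Appendix A: proof of Theorem 1

By (1), $\rho=u/v$, so $u<v$ and $u<1/2$. With probability $1-\omega$ the battery is empty, and the two copies coincide. Otherwise they start from $(x,y)$ and $(x+1,y-1)$, where $x$ and $y-1$ are independent and geometric with ratios $\rho$ and $\omega$. We condition on this case.

Call a ring of the offer, send or leak clock an *attempt*. The types of the attempts are independent, with probabilities $u$, $v$ and $1-u-v$. They are also independent of the times of the attempts and harvests.

Let $I$ be the index of the attempt that first empties the battery of the first copy. It depends only on $y$ and on these times. Earlier attempts find energy in both copies. Attempt $I$ finds energy only in the first copy, and afterwards the batteries agree.

Let $W$ be the walk that starts at $x$, goes up at each offer, and goes down at each send if it is positive. It is stationary and independent of $I$. Up to attempt $I$, it is the DP level of the first copy. Let $J$ be the index of the first send that finds $W=0$, and put $q=\mathbb P(J\ge I)$. Clearly $0<q<1$.

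If $J<I$, there is one mismatch before attempt $I$, and it makes the DP levels equal. If $J\ge I$, there is none, and the second copy still has its extra DP. After attempt $I$, each unit of difference between the DP levels causes exactly one mismatch. The total number of mismatches is therefore as follows.

| Attempt $I$ | $J<I$ | $J\ge I$ |
|---|---|---|
| offer | 2 | 0 |
| send with $W_{I-1}\ge1$ | 3 | 3 |
| any other case | 1 | 1 |

The type of attempt $I$ is independent of $W_{I-1}$ and of the event $\{J<I\}$. Also $\mathbb P(W_{I-1}\ge1)=\rho$. So the mean is
$$1+2v\rho+u(1-2q)=1+u(3-2q),$$
which proves (2). The net number of extra emissions is $0$ if attempt $I$ is an offer, and $1$ otherwise.

It remains to compute $q$. Let $B(z)$ be the generating function of the number of attempts needed to lower the battery by one level. The next battery event is a harvest with probability $\omega/(1+\omega)$. Hence $(1+\omega)B=z+\omega B^2$, which gives
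$$B=\frac{2z}{1+\omega+\xi},\qquad 1-\omega B=\frac{1-\omega+\xi}{2}.$$
Averaging $B^y$ over $y$, we get
$$\mathbb E z^{I-1}=\frac{(1-\omega)B}{z(1-\omega B)}=F(z).$$

Next, conjugate the kernel of $W$, killed at $J$, by the diagonal matrix with entries $f(x)=\rho^{x/2}$. The result is the symmetric tridiagonal matrix $\mathsf K$ with $1-u-v$ on the diagonal and $\sqrt{uv}$ next to it. Moreover
$$\mathbb P(J>l)=(1-\rho)\langle f,\mathsf K^lf\rangle .$$
The sine transform turns $\mathsf K$ into multiplication by $1-u-v+2\sqrt{uv}\cos t$, and
$$\sum_{x\ge0}f(x)\sin((x+1)t)=\frac{\sin t}{1+\rho-2\sqrt\rho\cos t}.$$
Parseval's identity gives
$$\mathbb P(J>l)=\frac{2(1-\rho)}\pi\int_0^\pi\big(1-u-v+2\sqrt{uv}\cos t\big)^l\frac{\sin^2t\;dt}{(1+\rho-2\sqrt\rho\cos t)^2}.$$
Averaging over $l=I-1$, which is independent of $J$, gives the formula for $q$.

Finally, $I\ge y$ tends to infinity in probability as $\omega\to1$. The variable $J$ is finite, and its law depends only on $u$ and $v$. Hence $q\to0$. ∎

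## Appendix B: proofs of Theorems 3 and 4

**The weights.** We now discount the mismatches:
$$h_j(s,s')=w_j\,\mathbb E_{s,s'}\int_0^\tau e^{-\gamma t}e_j(t)\,dt\;\le\;\bar h:=b^2/\gamma .$$
Lemma 1 gives $\pi_j(g_j)\ge w_jm_j-C\gamma$. By supercriticality, we can fix $\gamma>0$ so that
$$\sum_jP_{ij}\pi_j(g_j)\ge w_i\qquad\text{for all }i.\tag{5}$$
Conditioning on the first ring gives
$$(\Lambda_j+\gamma)h_j=w_je_j+\sum_\Phi r_\Phi\,h_j\circ\Phi .\tag{6}$$
Hence $\mathcal L_jh_j=\gamma h_j-w_je_j$, $\;e_j\le Ch_j$ and $|\Delta_j|\le Ch_j$.

By Lemma 1(2), $h_j\ge h_*:=e^{-\gamma}c_M$ on distinct states that both satisfy $x+y\le M$. Let $o_j$ and $o_j'$ be the indicators that $x+y>M$ at cell $j$ in each copy. Then
$$d_j\le h_j/h_*+o_j+o_j'.\tag{7}$$

**The drift.** If $d_j=0$, an offer to cell $j$ in only one copy increases $h_j$ by $g_j(s_j)$. If $d_j=1$, it decreases $h_j$ by at most $h_j$. So the last two terms in (3) sum to at least $r_j\big(g_j(s_j)-\bar hd_j-h_j\big)$. We also have
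$$|r_j^{11}-\theta_j|\le|\theta_j(Z)-\theta_j|+r_j,\qquad r_j\le b\,(P^\top d)_j .$$
Put $\eta_i(z)=\sum_jP_{ij}\big(g_j(s_j)-\pi_j(g_j)\big)$. By (5),
$$\sum_jr_j\big(g_j(s_j)-\bar hd_j\big)-\sum_iw_ie_i\;\ge\;-\sum_ie_i\big(|\eta_i(Z)|+\bar h(Pd)_i\big).$$
Inserting these bounds in (3) and using $e_i\le Ch_i$, we obtain
$$\mathcal LH\ge\gamma H-C_1\sum_jh_j\epsilon_j,\tag{8}$$
where
$$\epsilon_j=|\theta_j(Z)-\theta_j|+|\eta_j(Z)|+(Pd)_j+(P^\top d)_j .$$
The constant $C_1$ does not depend on $M$. Set $\delta=\gamma/(16C_1)$. Then fix $M$ so that $\pi_j(x+y>M)\le\delta/(2b)$ for all $j$.

**An exponential estimate.** A jump of $H$ has size at most $2\bar h$. The sum over all events of the rate times the absolute jump is at most $CH$. Indeed:

- the clocks of cell $j$ change $h_j$ at total absolute rate at most $Ch_j$, by (6);
- common offers from other cells contribute $r_j^{11}|\Delta_j|\le Ch_j$;
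- offers in only one copy contribute, in total, at most $\bar h\sum_jr_j\le\bar h\sum_ie_i\le CH$.

We use $e^{-z}\le1-z+z^2$ for $|z|\le1$. It yields a constant $\vartheta>0$ such that, at any pair of states,
$$\mathcal LH\ge\frac{\gamma H}4\quad\Longrightarrow\quad\mathcal Le^{-zH}\le-\frac{z\gamma}8He^{-zH}\quad\text{for all }0<z\le\vartheta .\tag{9}$$
Without any condition on the states, we also have
$$\mathcal Le^{-\vartheta H}\le CHe^{-\vartheta H}\le Ce^{-3\vartheta H/4}.\tag{10}$$

**Lemma 2.** Let $L>0$. Suppose that, for some set of good states, $\mathcal LH\ge\gamma H/4$ whenever both copies are good and $L/2\le H\le L$. Let $\zeta$ be the first time at which a copy is not good. Starting from $H>L$, the probability that $H$ falls below $L/2$ by time $t\wedge\zeta$ is at most $C(1+t)e^{-\vartheta L/4}$.

*Proof.* Stop the process at this fall or at $t\wedge\zeta$, whichever comes first. Until then, $\mathcal Le^{-\vartheta H}\le Ce^{-3\vartheta L/4}$ by (9) and (10). By Dynkin's formula, the stopped value of $e^{-\vartheta H}$ has mean at most $e^{-\vartheta L}+Cte^{-3\vartheta L/4}$. At a fall, this value exceeds $e^{-\vartheta L/2}$. Markov's inequality concludes. ∎

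**Proof of Theorem 3.** Call $z$ good if, for every $j$, each of
$$|\theta_j(z)-\theta_j|,\qquad|\eta_j(z)|,\qquad(Po)_j,\qquad(P^\top o)_j$$
is at most $\delta$. Under $\Pi$, these involve sums of bounded independent variables whose squared weights total at most $C/k$. By Hoeffding's inequality, a state fails to be good with probability at most $Cne^{-ck}$. Both initial laws are at most $b\Pi$. When $k\ge C\log n$ with $C$ large, Property 3 therefore gives
$$\mathbb P(\zeta\le t)\le C(1+t)e^{-ck}.\tag{11}$$

Let $L=c_1k$, with a constant $0<c_1\le\delta h_*$. Suppose that both copies are good and $H\le L$. All entries of $P$ are at most $1/k$, so (7) bounds $(Pd)_j$ and $(P^\top d)_j$ by $3\delta$. Thus $\epsilon_j\le8\delta$, and (8) gives $\mathcal LH\ge\gamma H/2$.

We first show that $H$ reaches $L$. Let $\zeta_1$ be the minimum of $\zeta$ and the first time at which $H>L$. By (9), the process
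$$\exp\big(-\vartheta e^{-\gamma t/8}H(t)\big),$$
stopped at $\zeta_1$, is a supermartingale. The perturbed cell starts from $(0,0)$ with probability at least $b^{-2}$, and then $H(0)\ge e^{-\gamma}c_M$ by Lemma 1(2) (we may take $M\ge1$). So $\mathbb Ee^{-\vartheta H(0)}\le1-3c_2$ for a constant $c_2>0$.

Take $t_1=(16/\gamma)\log k$. On the event $\{\zeta_1>t_1\}$, the supermartingale at time $t_1$ is at least $e^{-\vartheta L/k^2}\ge e^{-C/k}$. Hence, for $k$ large,
$$\mathbb P(\zeta_1>t_1)\le e^{C/k}(1-3c_2)\le1-2c_2 .$$

Now apply Lemma 2 at time $\zeta_1$, together with (11), for $t=e^{c_3k}$ with $c_3$ small. For $k$ large, with probability at least $c_2$, we have $H\ge L/2$ throughout $[t_1,e^{c_3k}]$. Since $H\le\bar hD$, the theorem follows. ∎

**Proof of Theorem 4(1).** Supercriticality and $m_j\le C$ force the row sums of $P$ to be at least $c$. Therefore $k\le Cn$.

The variable $H(0)$ is a sum of $n$ independent terms in $[0,\bar h]$. Each has mean at least $c$, by Lemma 1(2). Choose $c_1$ so small that $L\le\mathbb EH(0)/2$. Hoeffding's inequality gives $\mathbb P(H(0)\le L)\le e^{-cn}$. We conclude by Lemma 2, (11) and $H\le\bar hD$. ∎

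**Proof of Theorem 4(2).** Now call $z$ good if the averages over all the cells of $\mu\chi(s_j)$ and of $g_j(s_j)$ are within $\delta$ of their means, and the average of $o_j$ is at most $\delta$. By Hoeffding's inequality and Property 3, (11) holds with $n$ in place of $k$. Let $L=c_1n$, where $c_1\le\delta h_*$ is so small that $L\le\mathbb EH(0)/2$.

For a vector $f\in[0,V]^n$ with average $\bar f$, the Cauchy–Schwarz inequality gives
$$\sum_j|(Qf)_j-\bar f|\le\sigma Vn,$$
and the same bound holds for $Q^\top$. Suppose that both copies are good and $H\le L$. By (7), $\bar d\le3\delta$. In each of the four terms of $\epsilon_j$, replace the local average by the average over all the cells. Since $h_j\le\bar h$, we obtain
$$\sum_jh_j\epsilon_j\le8\delta H+C\sigma n .$$
So (8) gives $\mathcal LH\ge\gamma H/2-C\sigma n$. For a small enough constant $\sigma$, this is at least $\gamma H/4$ whenever $H\ge L/2$. Lemma 2 applies, and the proof ends as in part 1. ∎
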